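# Learning Hypergraphs from Cuts Takes Superlinearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted graph with $s$ edges can be learned from $O(s\log n)$ cut values. For a hypergraph of rank $d$, sparse Fourier methods need an extra factor of about $2^d$. We show that a factor exponential in the rank is unavoidable. Every adaptive, randomized algorithm needs $\Omega(s^{10/9})$ cut queries to learn the cut function of a nonnegatively weighted hypergraph with $s$ hyperedges, already on $O(\log s)$ vertices. If no bound on $s$ is promised, it needs $\Omega(s^{1.23})$ queries. We also give a deterministic polynomial time algorithm that uses $O(ns^{1.441})$ queries for every rank. Its worst-case query complexity is within a factor $O(n)$ of the best possible for deterministic algorithms that are not given $s$. Lastly, we show that learning a sum of depth $d$ decision trees with $2^d$ leaves in total takes $\Omega(2^{9d/8})$ queries.

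## 1 Introduction

Is the number of cuts needed to learn a hypergraph roughly its number of hyperedges? Is the number of evaluations needed to learn a sum of decision trees roughly its number of leaves? Both questions ask whether a set function can be learned at the cost of writing it down.

The standard approach to both goes through the Fourier basis. Amrollahi, Zandieh, Kapralov and Krause [1] learn any set function with $k$ nonzero Fourier coefficients of degree at most $d$ from $O(kd\log n)$ queries. For graphs this is nearly optimal, because each edge contributes one nonconstant frequency. A hyperedge of size $d$, or a leaf at depth $d$, contributes about $2^d$ frequencies but takes only $O(d\log n)$ bits to name. One might therefore suspect that the factor $2^d$ comes from the choice of basis. We show that part of it is inherent.

**Related work** Stobbe and Krause [10] learn cut functions by compressive sensing. The algorithm of [1] needs $O(2^d sd\log n)$ queries for $s$ hyperedges of size at most $d$. Kocaoglu et al. [7] learn from random cuts, at a cost exponential in the number of relevant vertices. Chakrabarty and Liao [4] show that different hypergraphs can share all cut values. They reconstruct hypergraphs whose hyperedges have even size with $O(\sum_e 2^{|e|}\log n)$ queries. For graphs, $O(s\log n/\log s)$ queries suffice [5].

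There is another line of work in which the oracle returns the weight of the hyperedges *inside* a set. For this oracle and positive weights, the rank causes no exponential loss. The coverage function algorithm of Chakrabarty and Huang [3] uses $O(sn)$ queries, and sparse Möbius transforms [11, 6] reach $O(sd\log n)$. Up to sign and an additive constant, a cut value is the sum of two such values, one for each side. We know of no earlier lower bound that excludes $s\cdot\mathrm{poly}(n)$ cut queries.

A single Boolean decision tree of depth $d$ can be learned with $\tilde O(4^d)+2^d\log n$ queries [2]. For sums of trees, the familiar lower bounds are the description length and the $2^d$ queries needed to find one deep leaf.

**Our results** We construct a hypergraph on $n$ vertices with at most $2^{0.9n}$ hyperedges such that the value of *any one cut* can be changed while all other cut values stay fixed. The altered hypergraph has at most $2^{0.9n+1}$ hyperedges. A learner must therefore query a constant fraction of all cuts. In particular, cut queries are polynomially weaker than the queries of [3].

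The main idea is that a hypergraph can be rewritten without changing its cuts. The simplest example replaces a hyperedge of size three and weight two by a triangle. We find identities of this kind that create a whole layer of new hyperedges from much larger and much smaller ones, and we chain them along covering designs.

We then show that, for deterministic learning without a promise, such rewritings are the only obstacle. The query complexity is determined, up to a factor $O(n)$, by how many hyperedges rewriting can create. We bound this number by an extremal argument whose exponent is $\log_\varphi 2=1.4404\ldots$, where $\varphi$ is the golden ratio.

We do not determine the exact exponent. It lies between $1.23$ and $1.441$ without a promise, and between $10/9$ and $1.441$ with one. Our lower bounds use weights, and they leave open the case where the hypergraph is promised to be unweighted.

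## 2 Problem Statement

A *hypergraph* on $[n]$ is a vector $w$ of nonnegative rational weights, indexed by the subsets of $[n]$. Its *hyperedges* are the sets of positive weight. Its cut function is
$$x_w(A)=\sum_{e:\ e\cap A\neq\emptyset,\ e\cap\bar A\neq\emptyset}w_e,\qquad A\subseteq[n],$$
where $\bar A=[n]\setminus A$. Hyperedges of size zero or one are allowed, and are never cut. We use the same notation for signed vectors. Writing $p_w(A)=\sum_{e\subseteq A}w_e$, we have
$$x_w(A)=p_w([n])+p_w(\emptyset)-p_w(A)-p_w(\bar A).\tag{1}$$

We consider two problems. In the first the learner is given a bound on the sparsity.

> **Input:** an integer $s$, and oracle access to $x_w$ for a hypergraph $w$ with at most $s$ hyperedges
> **Output:** any description of the function $x_w$ (2)

In the second the learner must be correct on all hypergraphs. Its cost is measured against the number $s$ of hyperedges of the actual input.

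> **Input:** oracle access to $x_w$ for an arbitrary hypergraph $w$
> **Output:** any description of the function $x_w$ (3)

**Definition 1** (Plausible sets). Two hypergraphs are *equivalent* if they have the same cut function. A set of size at least two is *plausible* for $w$ if it is a hyperedge of some hypergraph equivalent to $w$. Let $\kappa(w)$ be the largest number of plausible sets that share a vertex. Let $\kappa(n,s)$ be the maximum of $\kappa(w)$ over hypergraphs on $[n]$ with at most $s$ hyperedges.

We write $H$ for the binary entropy function.

## 3 Construction and Analysis

This section proves our main lower bound.

**Theorem 2.** *Let $n$ be sufficiently large. Consider adaptive randomized algorithms that succeed with probability at least $2/3$.*

1. *If $20$ divides $n$ and $s=2^{0.9n+1}$, every algorithm for problem (2) makes at least $(2^{n-1}-1)/3=\Omega(s^{10/9})$ queries in expectation on some input. This holds even if all weights are promised to have $O(\log^3 s)$ bits.*
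2. *If $7$ divides $n$, there is a hypergraph with $s=O(n^2(7/4)^n)$ hyperedges on which every algorithm for problem (3) makes at least $(2^{n-1}-1)/3=\Omega(s^{1.23})$ queries in expectation.*

The next two theorems are proved in Sections 4 and 5.

**Theorem 3.** *The deterministic procedure* LEARNCUTS *solves problem (3) and outputs a hypergraph equivalent to the input. On a hypergraph with $s\ge1$ hyperedges it runs in time polynomial in $n$, $s$ and the bit length of the weights, and makes at most $2n(\kappa(n,s)+1)$ queries. Moreover:*

1. *For every $\alpha>\log_\varphi2$ we have $\kappa(n,s)=O_\alpha(s^\alpha)$.*
2. *Every deterministic algorithm for problem (3) makes at least $\kappa(n,s)$ queries on some hypergraph with at most $s$ hyperedges.*

**Theorem 4.** *Let $d$ be a sufficiently large multiple of $8$. Consider sums of depth $d$ decision trees on $9d/8$ variables, with leaf values in $\{-1,0,1\}$ and at most $2^d$ leaves in total. Every adaptive randomized algorithm that learns each such function exactly with probability at least $2/3$ makes more than $2^{9d/8-2}$ queries in the worst case.*

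**Remark:** The hypergraphs of Theorem 2 have rank $d\le n$. Hence any bound of the form $f(d)\cdot s\cdot\mathrm{poly}(n)$ must have $f(d)\ge2^{d/10}/\mathrm{poly}(d)$. The proof also applies to the easier task of checking whether the oracle equals one given cut function.

### 3.1 Null vectors

A signed vector $v$ is *null* if $x_v=0$. Adding a null vector to a hypergraph gives an equivalent hypergraph, provided that the weights stay nonnegative.

Let $D\subseteq[n]$. By Möbius inversion, every function $p$ on the subsets of $D$ equals $p_v$ for a unique vector $v$ supported on subsets of $D$, namely
$$v_e=\sum_{A\subseteq e}(-1)^{|e\setminus A|}p(A).\tag{4}$$
These are the coefficients of $p$ as a multilinear polynomial in the indicator vector of $A$.

**Claim 5.** *If $p(A)=-p(D\setminus A)$ for all $A\subseteq D$, then the coefficient vector $v$ of $p$ is null.*

*Proof.* For every $A\subseteq[n]$ we have $p_v(A)=p(A\cap D)$, and hence $p_v(A)+p_v(\bar A)=0$. Now apply (1). ∎

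The next lemma is our main tool. It gives a null vector that is positive on one layer and vanishes on a band of layers just below it.

**Lemma 6.** *Let $K\subseteq D\subseteq[n]$ and let $j,\ell$ be integers with $|K|\le j<\ell\le|D|$. There is an integer null vector $v$, supported on subsets of $D$ and with $\|v\|_\infty\le2^{2n+1}$, such that the following holds for every $e\subseteq D$ with $|e|<|D|-j$.*

1. *If $K\not\subseteq e$, then $v_e=0$.*
2. *If $K\subseteq e$ and $|K|+\ell-j\le|e|\le\ell$, then $v_e=\mathbf 1[|e|=\ell]$.*

*Proof.* For $A\subseteq D$ define
$$q(A)=\mathbf 1[K\subseteq A]\prod_{i=j+1}^{\ell-1}\frac{|A|-i}{\ell-i}.$$
This is a polynomial of degree at most $|K|+\ell-j-1$. It vanishes when $j<|A|<\ell$. We can therefore write $q=q^{\rm lo}+q^{\rm hi}$, where $q^{\rm lo}$ is supported on $|A|\le j$ and $q^{\rm hi}$ on $|A|\ge\ell$. Let $v$ be the coefficient vector of
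$$p(A)=q^{\rm lo}(D\setminus A)-q^{\rm lo}(A)=q^{\rm lo}(D\setminus A)+q^{\rm hi}(A)-q(A).$$
The first expression and Claim 5 show that $v$ is null.

The nonzero values of $|q|$ are $\binom{\ell-1-|A|}{\ell-j-1}$ for $|A|\le j$ and $\binom{|A|-j-1}{\ell-j-1}$ for $|A|\ge\ell$. These are integers of size at most $2^n$. By (4), $v$ is integral and $\|v\|_\infty\le2^{2n+1}$.

Now let $|e|<|D|-j$ and use the second expression for $p$. The term $q^{\rm lo}(D\setminus A)$ vanishes for all $A\subseteq e$, so it does not contribute to $v_e$. If $K\not\subseteq e$, the other two terms vanish there as well. This proves part 1.

In part 2, the coefficient of $q$ at $e$ is zero because $|e|$ exceeds the degree of $q$. The function $q^{\rm hi}$ vanishes on all proper subsets of $e$. Its coefficient at $e$ is therefore $q^{\rm hi}(e)=\mathbf 1[|e|=\ell]$. ∎

For example, take $K=\emptyset$. The values $|D|=3$, $j=0$, $\ell=2$ give the triangle identity. The values $|D|=5$, $j=1$, $\ell=3$ give weight $1$ to each triple, $-3$ to each quadruple, $6$ to $D$ and $0$ to each pair.

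### 3.2 The base hypergraph

Fix integers $0\le k\le j$ with $3j+2\le n+k$. For each integer $b$ with
$$j+1\le b\le n-2j+k-1,$$
put $\delta_b=b+2j-k+1$. Then $2j\le\delta_b\le n$, and $\delta_b=n$ for the last value of $b$.

Choose a family $\mathcal D_b$ of sets of size $\delta_b$ such that every set of size $b$ lies in one of them, and
$$|\mathcal D_b|\le2n\binom nb\Big/\binom{\delta_b}b.$$
The usual random covering argument gives such a family. If we draw $\lceil n\binom nb/\binom{\delta_b}b\rceil$ independent uniform sets of size $\delta_b$, a fixed set of size $b$ is missed with probability at most $e^{-n}$. There are at most $2^n$ such sets.

**Definition 7** (Base hypergraph). The hypergraph $w^0$ has unit weights. Its hyperedges are all sets of size at most $j$, together with all sets obtained by deleting at most $j$ elements from a member of some $\mathcal D_b$.

**Claim 8.** *The number of hyperedges of $w^0$ is at most*
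$$\sum_{a\le j}\binom na+2n^2\,2^n\prod_{r=1}^{j-k+1}\frac{2(j+r)}{n+r}.$$

*Proof.* Since $j\le\delta_b/2$, each member of $\mathcal D_b$ contributes at most $n\binom{\delta_b}j$ hyperedges. Put $i=j-k+1$, so that $\delta_b-b=j+i$ and $\delta_b-j=b+i$. Then
$$\frac{\binom nb\binom{\delta_b}j}{\binom{\delta_b}b}=\frac{n!\,(j+i)!}{(n-b)!\,j!\,(b+i)!}=\binom{n+i}{b+i}\prod_{r=1}^i\frac{j+r}{n+r}.$$
The binomial coefficients on the right sum over $b$ to at most $2^{n+i}$. ∎

The base hypergraph does not depend on the set $K$ of Lemma 6. Nevertheless, it can be rewritten to contain all supersets of any $K$ of size $k$.

**Lemma 9.** *Let $L=2^{3n+2}$. For every $K\subseteq[n]$ with $|K|=k$ there is a hypergraph $w^K$ equivalent to $w^0$ whose hyperedges are exactly those of $w^0$ together with all supersets of $K$. Its weights are less than $3$ and are integer multiples of $L^{-n^2}$.*

*Proof.* We start from $w^0$ and proceed in at most $n^2$ rounds. Round $r$ adds $L^{-r}v$, where $v$ is an integer null vector with $\|v\|_\infty<L$ that is nonnegative on every set that is not yet a hyperedge. Before this round, every positive weight is a multiple of $L^{-(r-1)}$, and the round changes it by less than $L^{-(r-1)}$. Hence no hyperedge is ever lost, no weight becomes negative, and the cut function never changes. The claims about the weights follow as well.

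The rounds are grouped into stages, one for each $b$ in increasing order. The inductive hypothesis is:

(a) Before stage $b$, every superset of $K$ of size less than $b$ is a hyperedge.

This holds for $b=j+1$ by Definition 7. In stage $b$, let $\mathcal D$ consist of the members of $\mathcal D_b$ that contain $K$. The stage has one round for each $\ell=\delta_b-j-1,\dots,b$, in decreasing order. Within the stage we maintain:

(b) Before the round for $\ell$, every $e$ with $|e|>\ell$ and $K\subseteq e\subseteq D$ for some $D\in\mathcal D$ is a hyperedge.

This holds for $\ell=\delta_b-j-1$, again by Definition 7.

In the round for $\ell$, let $v^D$ be the vector given by Lemma 6 for $K,D,j,\ell$. Put $v=\sum_{D\in\mathcal D}v^D$. Then $\|v\|_\infty\le2^{3n+1}<L$.

Consider $D\in\mathcal D$ and a set $e\subseteq D$ that is not yet a hyperedge. By Definition 7, $|e|<\delta_b-j$. If $K\not\subseteq e$, then $v^D_e=0$ by part 1 of Lemma 6. If $K\subseteq e$, then $b\le|e|\le\ell$ by (a) and (b). Since
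$$k+\ell-j\le k+\delta_b-2j-1=b,$$
part 2 of Lemma 6 gives $v^D_e=\mathbf 1[|e|=\ell]$.

Thus $v$ is nonnegative outside the current hyperedges. The round adds exactly the missing sets $e$ of size $\ell$ with $K\subseteq e\subseteq D$ for some $D\in\mathcal D$. This maintains (b).

At the end of the stage, all sets between $K$ and a member of $\mathcal D$ are hyperedges. Every superset of $K$ of size $b$ lies in a member of $\mathcal D_b$, and that member contains $K$. This proves (a) for $b+1$. In the last stage $\mathcal D=\{[n]\}$, so all supersets of $K$ become hyperedges. No other set was added. ∎

### 3.3 Changing a single cut

We now perturb by a function supported on one point, as in lower bounds for sparse polynomial interpolation [9]. This function has coefficients of both signs, and Lemma 9 supplies the positive weights that absorb the negative ones.

**Lemma 15.** *Suppose $k\le n/2$. For every $U\notin\{\emptyset,[n]\}$ there is a hypergraph whose cut function differs from that of $w^0$ at $U$ and $\bar U$ and nowhere else. It has at most $2^{n-k}$ more hyperedges than $w^0$, and its weights have $O(n^3)$ bits.*

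*Proof.* Replacing $U$ by $\bar U$ if necessary, choose $K\subseteq U$ with $|K|=k$. Let $v_e=(-1)^{|e\setminus U|}$ for $e\supseteq U$, and $v_e=0$ otherwise. By (4), $p_v(A)=\mathbf 1[A=U]$. By (1), $x_v(A)=-\mathbf 1[A\in\{U,\bar U\}]$. The vector $v$ is supported on hyperedges of $w^K$, so $w^K+L^{-n^2-1}v$ is the required hypergraph. ∎

**Proof of Theorem 2:** Suppose an algorithm succeeds with probability at least $2/3$ on $w^0$ and on each hypergraph of the preceding lemma. Fix $U$. The algorithm outputs $x_{w^0}$ with probability at least $2/3$ on $w^0$, and with probability at most $1/3$ on the hypergraph for $U$. With the same random choices, the two runs agree unless the run on $w^0$ queries $U$ or $\bar U$. That event therefore has probability at least $1/3$. Summing over the $2^{n-1}-1$ pairs $\{U,\bar U\}$ gives the bound on the expected number of queries. It remains to count hyperedges.

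**Part 1:** Take $n=20m$, $j=5m$ and $k=2m$. All factors of the product in Claim 8 are at most $1$. The function $r\mapsto\ln\frac{2(j+r)}{n+r}$ is concave, and its value at $r=3m/2$ is $\ln(26/43)$. Hence the factors with $1\le r\le3m-1$ have product at most $(26/43)^{3m-1}$.

We have $(26/43)^3<0.222$ and $H(1/4)<0.82$. So the number of hyperedges of $w^0$ is at most
$$2^{0.82n}+O(n^2)\,2^n(0.222)^m=o(2^n4^{-m})=o(2^{0.9n}).$$
Since $2^{n-k}=2^{0.9n}$, all the hypergraphs involved have at most $2^{0.9n+1}$ hyperedges.

**Part 2:** Take $n=7m$, $j=m$ and $k=0$. The algorithm must be correct on all hypergraphs, so only the size of $w^0$ matters. The last factor of the product in Claim 8 is at most $1$. By Stirling's formula, the other factors multiply to
$$2^m\frac{(2m)!\,(7m)!}{m!\,(8m)!}=O\big((7/8)^{7m}\big).$$
Also $2^{H(1/7)}<7/4$. Hence $w^0$ has $O(n^2(7/4)^n)$ hyperedges. Finally, $\log2/\log(7/4)>1.238$. ∎

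## 4 Exact hypergraph recovery

In this section we prove Theorem 3. We first bound the number of plausible sets and then give an algorithm that keeps track of them.

### 4.1 Counting plausible sets

Let $(T,A,F)$ be a partition of $[n]$ in which $|T|$ is even and positive. Parts of a partition may be empty. Every hypergraph satisfies
$$\sum_{R\subseteq T}(-1)^{|R|+1}x_w(A\cup R)=\sum_{e\supseteq T}w_e\big(\mathbf 1[e\cap A=\emptyset]+\mathbf 1[e\cap F=\emptyset]\big).\tag{5}$$
To see this, substitute (1). The constant terms cancel, and
$$\sum_{R\subseteq T}(-1)^{|R|}\mathbf 1[e\cap(A\cup R)=\emptyset]=\mathbf 1[T\subseteq e,\ e\cap A=\emptyset],$$
$$\sum_{R\subseteq T}(-1)^{|R|}\mathbf 1[e\subseteq A\cup R]=(-1)^{|T|}\,\mathbf 1[T\subseteq e,\ e\cap F=\emptyset].$$

The left side of (5) depends only on the cut function, and the right side has no cancellation. So whenever a plausible set can contribute to the right side, some true hyperedge contributes too. To turn this into a count we need an elementary inequality.

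**Claim 10.** *For every $\alpha>\alpha_0:=\log_\varphi2$ there is $\theta\in(0,1)$ such that all $u,v\in[0,1]$ with*
$$v^\theta+\max(u,v)^\theta\le1+(1-u)^\theta\tag{6}$$
*satisfy $u^\alpha+v^\alpha\le1$.*

*Proof.* We first treat $u$ near $0$ and near $1$, uniformly in $\theta$. By (6) and concavity, $2v^\theta\le2(1-u/2)^\theta$. Hence $u^\alpha+v^\alpha\le u^\alpha+1-u/2$, which is at most $1$ for small $u$. Next let $u=1-\eta$ with $\eta\le1/2$. Then
$$v^\theta\le\eta^\theta+1-u^\theta\le\eta^\theta+2\theta\eta\le(1+2\theta)\eta^\theta.$$
So $v\le8\eta$, and $u^\alpha+v^\alpha\le1-\eta+(8\eta)^\alpha\le1$ for small $\eta$.

In any counterexample, $u$ is therefore bounded away from $0$ and $1$. Since $v^\alpha>1-u^\alpha$, also $v$ is bounded away from $0$. Suppose there are counterexamples for a sequence $\theta\to0$, and take a limit point $(u,v)$. On compact subsets of $(0,1]$, the function $(z^\theta-1)/\theta$ converges uniformly to $\ln z$. Hence
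$$0<u<1,\qquad u^\alpha+v^\alpha\ge1,\qquad v\max(u,v)\le1-u.$$
We show that $u^{\alpha_0}+v^{\alpha_0}\le1$, which is a contradiction.

If $u\ge1/\varphi$, use $v\le1/u-1$. The function $u^{\alpha_0}+(1/u-1)^{\alpha_0}$ is convex on $[1/\varphi,1]$ and equals $1$ at both ends.

If $u\le1/\varphi$, use $v\le\sqrt{1-u}$. The function $u^{\alpha_0}+(1-u)^{\alpha_0/2}$ equals $1$ at both ends of $[0,1/\varphi]$. Its second derivative is decreasing, and at $1/\varphi$ it equals
$$\frac{\alpha_0\varphi^2}2\Big(\alpha_0-1-\frac{(2-\alpha_0)\varphi^2}4\Big)>0,$$
because the bracket exceeds $0.44-0.37$. So this function is convex as well. ∎

Fix $\alpha$ and $\theta$ as in Claim 10. Put $\Psi(a,b)=(a^\theta+b^\theta)^{1/\theta}$.

**Lemma 11.** *Let $\mathcal P$ be a family of subsets of $[n]$, and let $\mathcal X,\mathcal Y$ be multisets of subsets of $[n]$. Suppose that for every $S\in\mathcal P$ and every partition $(T,A,F)$ of $[n]$ with $T\subseteq S\subseteq T\cup F$, at least one of the following holds:*

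- *some $e\in\mathcal X$ contains $T$ and is disjoint from $A$;*
- *some $e\in\mathcal Y$ contains $T$ and is disjoint from $F$.*

*Then $|\mathcal P|\le\Psi(|\mathcal X|,|\mathcal Y|)^\alpha$.*

*Proof.* Put $a=|\mathcal X|$ and $b=|\mathcal Y|$. We may assume that $\mathcal P$ is nonempty, so $\Psi:=\Psi(a,b)\ge1$. The proof is by induction on $n$, and the case $n=0$ is immediate.

Split each family according to whether its sets contain the element $n$ (index $1$) or not (index $0$). This gives $\mathcal P_0,\mathcal P_1$ and sizes $a=a_0+a_1$, $b=b_0+b_1$. We place $n$ in one of the three parts, delete it from all sets, and apply the inductive hypothesis.

- Placing it in $T$ gives $|\mathcal P_1|\le\Psi(a_1,b_1)^\alpha$.
- Placing it in $A$ gives $|\mathcal P_0|\le\Psi(a_0,b)^\alpha$.
- Placing it in $F$ gives $\max(|\mathcal P_0|,|\mathcal P_1|)\le\Psi(a,b_0)^\alpha$.

Let $u=|\mathcal P_1|^{1/\alpha}/\Psi$ and $v=|\mathcal P_0|^{1/\alpha}/\Psi$. Both lie in $[0,1]$. The last two bounds give
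$$v^\theta+\max(u,v)^\theta\le\frac{a_0^\theta+b^\theta+a^\theta+b_0^\theta}{\Psi^\theta}=1+\Big(\frac{\Psi(a_0,b_0)}{\Psi}\Big)^\theta.$$
Since $\theta<1$, the reverse Minkowski inequality gives $\Psi(a_0,b_0)+\Psi(a_1,b_1)\le\Psi$. Together with the first bound, this yields $\Psi(a_0,b_0)/\Psi\le1-u$. So (6) holds, and Claim 10 gives $|\mathcal P|=(u^\alpha+v^\alpha)\Psi^\alpha\le\Psi^\alpha$. ∎

**Lemma 12.** *For all $n$ and $s$ we have $\kappa(n,s)\le2^{\alpha/\theta}(s+1)^\alpha$.*

*Proof.* Fix a hypergraph $w$ with at most $s$ hyperedges and a vertex $z$. Let $\mathcal P$ consist of the sets $S\subseteq[n]\setminus\{z\}$ for which $S\cup\{z\}$ is plausible. Let $\mathcal X=\mathcal Y$ consist of $\emptyset$ and the sets $e\setminus\{z\}$, where $e$ is a hyperedge of $w$. We check the hypothesis of Lemma 11 on the ground set $[n]\setminus\{z\}$.

Let $S\in\mathcal P$ and $T\subseteq S\subseteq T\cup F$. If $T=\emptyset$, the empty set works. Otherwise add $z$ to $T$ if $|T|$ is odd, and to $F$ if $|T|$ is even. For the resulting partition of $[n]$, the right side of (5) is positive for any hypergraph that has the hyperedge $S\cup\{z\}$. It is therefore positive for $w$. So some hyperedge of $w$ contains $T$ and is disjoint from $A$ or from $F$. ∎

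### 4.2 Iterative uncontraction

The algorithm introduces one vertex at a time, like those of [3, 11]. In those settings the hyperedges restricted to the vertices seen so far can be identified. Here they cannot, so we use linear programming to keep a list of plausible ones.

For a set $S$, put $\phi_S(A)=\mathbf 1[S\cap A=\emptyset]$ and $\psi_S(A)=\mathbf 1[S\subseteq A]$. The next claim is the basis extension argument of Raz and Shpilka [8].

**Claim 13.** *Given a family $\mathcal L$ of subsets of $[i]$, one can compute in polynomial time a family $\mathrm{Test}(\mathcal L)$ of at most $2|\mathcal L|$ subsets of $[i]$ with the following property. Every function in the span of $\{\phi_S,\psi_S:S\in\mathcal L\}$ is determined by its values on $\mathrm{Test}(\mathcal L)$.*

*Proof.* Each of the $2|\mathcal L|$ functions is a product of $i$ factors, one per element. For $A\subseteq[h]$, let the vector $z_h(A)$ list the products of the first $h$ factors. Then $z_{h+1}(A)$ and $z_{h+1}(A\cup\{h+1\})$ are the images of $z_h(A)$ under two fixed diagonal maps.

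Suppose we have sets whose vectors span all the $z_h(A)$. Extend each in both ways. The resulting vectors span all the $z_{h+1}(A)$, and we keep a basis among them. At $h=i$, a linear combination that vanishes on the kept sets vanishes everywhere. ∎

Let $w^{(i)}$ be the hypergraph on $[i]$ obtained from $w$ by merging the vertices $i,\dots,n$ into the vertex $i$. It has at most $s$ hyperedges, and $w^{(n)}=w$. Its cut function $x^{(i)}$ agrees with $x=x_w$ on the subsets of $[i-1]$. By symmetry, these values determine $x^{(i)}$.

---

**Algorithm 1** LEARNCUTS

**input**: oracle access to $x=x_w$. **output**: a hypergraph equivalent to $w$.

1. $\mathcal C\leftarrow\emptyset$, $\tilde w\leftarrow0$.
2. **for** $i=1$ to $n-1$ **do** steps 3–8.
3. $\mathcal L\leftarrow\{\emptyset\}\cup\{e\setminus\{i\}:i\in e\in\mathcal C\}$, a family of subsets of $[i-1]$.
4. Query $x(A\cup\{i\})$ for every $A\in\mathrm{Test}(\mathcal L)$.
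5. Find $g$ in the span of $\{\phi_S,\psi_S:S\in\mathcal L\}$ with $g(A)=x(A\cup\{i\})-x_{\tilde w}(A)$ on $\mathrm{Test}(\mathcal L)$.
6. Let $\mathcal C'$ consist of the members of $\mathcal C$ and the sets $S\cup\{i+1\}$ and $S\cup\{i,i+1\}$ for $S\in\mathcal L$. Discard singletons.
7. Using $\tilde w$ and $g$, form the polyhedron $P$ of nonnegative vectors $w'$ supported on $\mathcal C'$ such that $x_{w'}=x^{(i+1)}$ on $\mathrm{Test}(\mathcal C'\cup\{\emptyset\})$.
8. $\mathcal C\leftarrow\{e\in\mathcal C':w'_e>0\text{ for some }w'\in P\}$, and $\tilde w\leftarrow$ a vertex of $P$.
9. **return** $\tilde w$.

---

**Lemma 14.** *Before iteration $i$, and at termination with $i=n$, the following holds. The hypergraph $\tilde w$ is equivalent to $w^{(i)}$. The list $\mathcal C$ contains every hyperedge of $w^{(i)}$ of size at least two. Every member of $\mathcal C$ is plausible for $w^{(i)}$.*

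*Proof.* The proof is by induction, and the case $i=1$ is trivial. By the inductive hypothesis, $e\cap[i-1]\in\mathcal L$ for every hyperedge $e$ of $w$ that meets $\{i,\dots,n\}$.

For $A\subseteq[i-1]$, consider $x(A\cup\{i\})-x(A)$. Only hyperedges containing $i$ contribute to it. Such a hyperedge $e$, with $S=e\cap[i-1]$, contributes
$$w_e\big(\phi_S(A)-\mathbf 1[e\subseteq[i]]\,\psi_S(A)\big).$$
By Claim 13, step 5 recovers this difference exactly. We can then evaluate $x$ on all subsets of $[i]$, and hence evaluate $x^{(i+1)}$, without further queries.

The list $\mathcal C'$ contains every hyperedge of $w^{(i+1)}$ of size at least two. By (1), $x^{(i+1)}$ and all functions $x_{w'}$ of step 7 lie in the span of $\{\phi_e,\psi_e:e\in\mathcal C'\cup\{\emptyset\}\}$. By Claim 13, $P$ is exactly the set of hypergraphs supported on $\mathcal C'$ that are equivalent to $w^{(i+1)}$. One of them is $w^{(i+1)}$ with its hyperedges of size less than two removed. All three statements follow for $i+1$. ∎

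**Proof of Theorem 3:** Correctness is Lemma 14, and part 1 is Lemma 12.

**Query complexity:** Adding isolated vertices preserves equivalence, so $\kappa(w^{(i)})\le\kappa(n,s)$. Hence $|\mathcal L|\le\kappa(n,s)+1$, and each iteration makes at most $2|\mathcal L|$ queries.

**Runtime:** We have $|\mathcal C|\le n\kappa(n,s)$, which is polynomial in $n$ and $s$. Step 8 solves one linear program per candidate. All linear systems have $0/1$ matrices, and their right sides are cut values or differences of cut values. So bit lengths do not grow from one iteration to the next.

**Optimality:** Take $w$ with at most $s$ hyperedges and a vertex $z$ that lies in $\kappa(n,s)$ plausible sets. By averaging, there is a hypergraph $w^*$ equivalent to $w$ in which all these sets have positive weight. On cuts $A\ni z$, the cut indicator of such a set $e$ is $1-\psi_{e\setminus\{z\}}(A)$. The sets $e\setminus\{z\}$ are distinct and nonempty, so these indicators are linearly independent.

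Suppose a deterministic algorithm makes fewer than $\kappa(n,s)$ queries on $w$. Then there is a signed vector $v$ supported on these sets such that $x_v\ne0$ and $x_v$ vanishes on every query. For small rational $\varepsilon>0$, the hypergraph $w^*+\varepsilon v$ gives the same answers as $w$ but has a different cut function. The algorithm fails on one of the two. ∎

## 5 Sums of decision trees

Two different sums of depth $d$ trees disagree on at least a $2^{-d}$ fraction of inputs, since they have degree at most $d$. So a single hidden point is no longer available. We hide many points at once and remove their high degree part, which carries too little information to locate them.

**Proof of Theorem 4:** Write $d=8m$ and $n=9m$, and put $h=\sum_{a<m}\binom na$. Let $\Omega$ be the set of points of $\{0,1\}^n$ with at most $n/2$ zeros, so $|\Omega|\ge2^{n-1}$. For $u\in\Omega$,
$$\mathbf 1[t=u]=\prod_{u_i=1}t_i\prod_{u_i=0}(1-t_i).$$
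Multiply out the factors $1-t_i$ in increasing order of $i$. Stop each branch as soon as it has chosen the summand $1$ exactly $m$ times.

A branch is determined by the set $I$ of positions at which it chose $1$. If $|I|=m$, its term is plus or minus a conjunction of $d$ literals, which is a depth $d$ tree with $d+1$ leaves. If $|I|<m$, its term is $\pm\prod_{i\notin I}t_i$.

Summing over a set $\Phi\subseteq\Omega$ gives $\mathbf 1_\Phi=g_\Phi+r_\Phi$. Here $g_\Phi$ is a sum of at most $|\Phi|\binom{\lfloor n/2\rfloor}m$ such trees. The remainder $r_\Phi$ is a combination of $h$ fixed monomials with integer coefficients in $[-2^n,2^n]$. So there are at most $(2^{n+1}+1)^h\le e^{nh}$ possible remainders.

Put each point of $\Omega$ into $\Phi$ independently with probability $\rho=8nh2^{-n}$. For large $n$ we have $\rho\le1/2$. By Markov's inequality, $|\Phi|\le80nh$ with probability at least $9/10$. In that case the number of leaves of $g_\Phi$ is at most
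$$80n(d+1)\,2^{(H(1/9)+H(2/9)/2)n}\le2^d,$$
because $H(1/9)+H(2/9)/2<0.886<8/9$. So a correct learner identifies $g_\Phi$ with probability at least $3/5$.

Suppose the learner makes at most $2^{n-2}$ queries, and stop it at that limit on all other functions as well. Fix a possible remainder $r$. Run the learner on $\mathbf 1_\Phi-r$ and add $r$ to its output. This procedure inspects $\mathbf 1_\Phi$ at no more than $2^{n-2}$ points. Given its transcript, at least $2^{n-2}$ points of $\Omega$ are still in $\Phi$ independently with probability $\rho$. It therefore outputs $\mathbf 1_\Phi$ with probability at most
$$(1-\rho)^{2^{n-2}}\le e^{-2nh}.$$
Whenever the learner identifies $g_\Phi$, the procedure with $r=r_\Phi$ and the same random choices succeeds. By a union bound over $r$, this happens with probability at most $e^{-nh}<3/5$, a contradiction. ∎
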